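\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\def\C{\mathbf{C}}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\Sph{\mathbf{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Minimal Systems of Solutions for Real Parametric Systems:\\
What Can and Cannot Be Computed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davenport, England and McCallum solve a real parametric system by dividing the parameter space into connected regions. On each region the number of solutions is constant and, if it is finite, the solutions are continuous functions of the parameters. We determine when the least number of regions can be computed from a quantifier-free formula with integer coefficients. For generic solutions, where the regions are open with dense union, a minimal system can be computed in time singly exponential in the number of variables. For full solutions, where the regions are semi-algebraic and partition the whole space, a minimal system can be computed if and only if the number of parameters is at most two. With three or more parameters no algorithm even approximates the minimum: for every $N>4$ it is undecidable whether four regions suffice or at least $N$ are needed. This holds for Boolean combinations of linear and quadratic conditions in two unknowns. If the regions of a full solution may be disconnected, the exact minimum is still uncomputable for fourteen parameters.
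\end{abstract}

\section{Introduction}

The answer to a parametric system of polynomial equations and inequalities is a case distinction. Each case names a region of parameter space, says how many real solutions there are, and expresses them as functions of the parameters. Davenport, England and McCallum \cite{DEM26} recently formalized this kind of answer as a \emph{system of generic solutions}, and showed how to obtain one from a cylindrical algebraic decomposition (CAD). A CAD tends to have far more cells than the answer needs. In Section 5.1 of that paper, a system of eight regions is found by inspection and shown to be minimal, while the CAD has 24 cells in those regions. The authors suggest that the minimal system might be recovered by pasting cells. They also observe that their method extends to full solutions, in which no parameter value is left out. We ask whether an algorithm can find the shortest case distinction, and answer the question for both kinds of solution.

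For generic solutions it can. The least number of regions equals the number of connected components of an intrinsically defined open set, and it is attained by pasting along a spanning forest. The pasting needs no cylindrical structure. As a result, a minimal system and its solution functions can be computed in singly exponential time, for every quantifier-free formula with integer coefficients (Theorem \ref{thm:generic}). By comparison, the algorithm of \cite{DEM26} has the doubly exponential bound of CAD, stops on input that is not well-oriented, and does not minimize.

For full solutions with connected semi-algebraic regions, the answer depends on the number of parameters. With one or two, a minimal system is computable (Theorem \ref{thm:plane}), though we give no useful time bound. With three or more it is not. Indeed, every algorithm that produces full systems uses unboundedly many regions on inputs for which four suffice (Theorem \ref{thm:three} and Corollary \ref{cor:three}). The hard inputs are single complex quadratic equations whose coefficients are piecewise linear, with jumps, on a polyhedron in $\R^3$. Dropping connectedness does not make the exact minimum computable in general (Theorem \ref{thm:disconnected}, for fourteen parameters).

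\subsection{Notation}

\begin{description}
\item[$\phi(x,y)$:] A quantifier-free formula of Tarski algebra with integer coefficients. Equational constraints are allowed but not required.
\item[$s,k,n$:] There are $s\ge1$ parameters $x$ and $k\ge1$ unknowns $y$, and $n=s+k$.
\item[$m,d,L$:] The formula has bit length $L$ and involves $m$ polynomials of total degree at most $d$, where $d\ge2$.
\item[$X_\alpha,\nu(\alpha)$:] For $\alpha\in\R^s$, the solution set $\{\beta\in\R^k\mid\phi(\alpha,\beta)\}$ and its cardinality, a natural number or $\infty$.
\end{description}

\begin{definition}
A set $S\subseteq\R^s$ is \emph{admissible} if $\nu$ is constant on $S$ and, when this constant is finite, there are continuous maps $\theta_1,\dots,\theta_\nu:S\to\R^k$ with $X_\alpha=\{\theta_1(\alpha),\dots,\theta_\nu(\alpha)\}$ for all $\alpha\in S$.

A \emph{generic system} is a family of disjoint, connected, open admissible sets with dense union \cite[Definition 2]{DEM26}. A \emph{full system} is a finite partition of $\R^s$ into connected, semi-algebraic admissible sets. The members of a system are its \emph{regions}. We write $\gamma(\phi)$ and $\kappa(\phi)$ for the least number of regions in a generic and a full system, respectively, and call a system with that many regions \emph{minimal}.
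\end{definition}

\subsection{Examples}

\begin{example}\label{ex:fgt}
The system
\[
ax^2+x+y=0\ \wedge\ bx+z=0\ \wedge\ (c+1)y-z=0,
\]
with parameters $a,b,c$ and unknowns $x,y,z$, comes from \cite{FGT01}. It is the one for which \cite{DEM26} obtains $\gamma=8$. We shall see that $\kappa=15$.
\end{example}

Adjacent regions with the same number of solutions cannot always be merged. The next two examples show the two ways in which merging fails.

\begin{example}
Let $\phi$ be $y^3=y\wedge[xy>0\vee x=y=0]$. The unique solution is the sign of $x$. It has a \emph{jump} at $0$, and so $\gamma=2$ and $\kappa=3$.
\end{example}

\begin{example}\label{ex:root}
Let $\phi$ be $y_1^2-y_2^2=x_1\wedge2y_1y_2=x_2$, the complex equation $y^2=x$. There are two solutions at each $x\ne0$, and they move continuously. But $\R^2\setminus\{0\}$ is not admissible, because of \emph{monodromy}: a circuit of the origin exchanges the solutions.
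\end{example}

\subsection{Outline of the paper}

Section 2 reviews earlier work and states the results we quote. Section 3 treats generic systems. Section 4 treats full systems with at most two parameters, and Section 5 proves the undecidability theorems. Section 6 returns to the examples, and Section 7 concludes.

\section{Background material}

We assume the basic facts of semi-algebraic geometry, including effective triangulation \cite{BPR06}, and of piecewise linear (PL) topology.

\subsection{Earlier work}

Lazard and Rouillier \cite{LR07} introduced the discriminant variety, off which the solutions of a generically finite system form a covering. Moroz \cite{Mor06} bounded the cost of computing it for a class of such systems. Gaillard and Safey El Din \cite{GS24} classify generic parameter values by their number of real solutions in singly exponential time, under genericity assumptions; see also \cite{Cor26}. These methods do not minimize the number of regions carrying solution functions. The merging of adjacent cells goes back at least to Arnon \cite{Arn88}. Michel, Mathonet and Z\'ena\"idi \cite{MMZ26} study minimal CADs, where merging must also preserve cylindricity.

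The least number of open sets that trivialize a principal covering is its Schwarz genus \cite{Sch66}, which Smale \cite{Sma87} used to bound the branching in root-finding algorithms. The least number of pieces on which a function is continuous appears in computable analysis \cite{Pau10}. Diophantine equations were encoded in the extension problem for continuous maps in \cite{CKMVW14}, and Franek and Kr\v{c}\'al \cite{FK15} deduced that robust satisfiability of equations is undecidable. Those constructions use complexes of dimension at least four. Theorem \ref{thm:disconnected} below is a reduction from \cite{CKMVW14}, whereas Theorem \ref{thm:three} needs a construction inside $\R^3$.

\subsection{Results used}

\begin{proposition}[Proposition 2 in \cite{DEM26}]\label{prop:cad}
Every cell of the decomposition of $\R^s$ induced by a truth-invariant CAD for $\phi$ is admissible.
\end{proposition}

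Thus generic and full systems exist, and the finite values of $\nu$ have a computable bound.

\begin{theorem}[Chapters 14 and 16 of \cite{BPR06}]\label{thm:bpr}
For a formula of length $L$ with $m$ integer polynomials of degree at most $d$ in $n$ variables, each of the following takes $L^{O(1)}(md)^{n^{O(1)}}$ bit operations:
\begin{enumerate}
\item eliminating a bounded number of blocks of quantifiers;
\item if the formula is quantifier-free, finding quantifier-free formulas for the connected components of the set it defines.
\end{enumerate}
\end{theorem}

In the next theorem a triangulation may have loops and multiple edges. A \emph{flip} replaces an edge between two distinct triangles by the other diagonal of the quadrilateral they form.

\begin{theorem}[\cite{Hat91}; Proposition 3.8 in \cite{FST08}]\label{thm:flips}
Two triangulations of a compact oriented surface with the same vertex set are related by finitely many flips, up to an isotopy fixing the vertices and the boundary.
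\end{theorem}

\begin{theorem}\label{thm:known}
The following problems are undecidable.
\begin{enumerate}
\item Whether a Diophantine equation has an integer solution \cite{Mat70}.
\item Given finite simplicial complexes $K'\subseteq K$ with $\dim K=4$, whether a given simplicial map from $K'$ to a fixed triangulated $2$-sphere extends continuously to $K$ \cite[Theorem 1.1(a)]{CKMVW14}.
\end{enumerate}
\end{theorem}

\section{Minimal systems of generic solutions}

\begin{definition}
The \emph{regular locus} $U=U(\phi)$ is the union of all open admissible sets.
\end{definition}

The regular locus is dense by Proposition \ref{prop:cad}, and $\nu$ is locally constant on it. It has a short definition that involves no counting.

\begin{lemma}\label{lem:U}
The set $U$ is defined by a formula with $O(n)$ variables, $O(m)$ polynomials of degree at most $d$, and a bounded number of quantifier blocks.
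\end{lemma}

\begin{proof}
We claim that $\alpha\in U$ if and only if, for some $\rho>0$, one of the following holds on the open ball of radius $\rho$ about $\alpha$.
\begin{enumerate}
\item Every $X_x$ has a non-isolated point.
\item Distinct points of each $X_x$ are more than $\rho$ apart. Moreover, for every $x$ and $\epsilon>0$ and all $x'$ close enough to $x$, each point of either of $X_x$, $X_{x'}$ is within $\epsilon$ of a point of the other.
\end{enumerate}
A semi-algebraic set is infinite exactly when it has a non-isolated point, so the first condition says that $\nu=\infty$ on the ball. Under the second, the solution sets are finite. Taking $\epsilon<\rho/2$ pairs off the points of nearby solution sets, and gives continuous solution functions near $\alpha$. Conversely, if $\alpha$ has an admissible neighbourhood, one of the conditions holds for small $\rho$. Both conditions can be written with a bounded number of points, distances and copies of $\phi$.
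\end{proof}

Let $P\in\R[x]$ be non-zero and squarefree. A \emph{chamber} is a connected component of $\{P\ne0\}$. A \emph{wall} is a connected component of
\[
\{\alpha\in U\mid P(\alpha)=0,\ \nabla P(\alpha)\ne0\}.
\]
Each point of a wall has arbitrarily small neighbourhoods which the wall cuts into two connected halves, one with $P>0$ and one with $P<0$. The chambers containing these halves are locally constant along the wall, hence constant. The \emph{pasting graph} has the chambers as vertices, and each wall as an edge joining its two chambers. It is finite by Lemma \ref{lem:U}.

\begin{proposition}\label{prop:paste}
Suppose that every chamber is admissible. Choose a spanning tree in each connected component of the pasting graph, and form the union of the chambers and walls of each tree. These unions are a minimal generic system, and their number is the number of connected components of $U$.
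\end{proposition}

\begin{proof}
By the local description of walls, each union $S$ is open and connected. The unions are disjoint, and together they contain the dense set $\{P\ne0\}$. Since $S\subseteq U$, the function $\nu$ is constant on $S$.

Suppose that this constant is finite. Near a point of a wall, the local solution functions give a bijection between the solution functions of the two adjacent chambers, because both halves of the neighbourhood are connected. The bijection is locally constant along the wall, hence constant. Number the solution functions on one chamber of $S$ and transport the numbering across the walls of the tree. There are no cycles, so no conflict arises, and we obtain continuous solution functions on $S$. Thus we have a generic system.

As $P$ is squarefree, the set $\{P=0,\ \nabla P=0\}$ has codimension at least two. Removing it leaves each component of $U$ connected. What remains of $U$ is the union of all chambers and walls, and the components of the pasting graph divide it into connected open sets. So the graph and $U$ have equally many components.

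Finally, each region of any generic system lies in one component of $U$. By density, each component of $U$ meets a region. Hence no generic system is smaller.
\end{proof}

It remains to find a suitable $P$ without building a CAD. We apply Lemma \ref{lem:U} a second time, to the formula
\[
\phi_<(x,y,y')\ \equiv\ \phi(x,y)\wedge\phi(x,y')\wedge y<_{\rm lex}y'
\]
in $2k$ unknowns, where $<_{\rm lex}$ is the lexicographic order.

\begin{algorithm}[ht]
\caption{Minimal Generic System}
\emph{Input}: A quantifier-free formula $\phi(x,y)$.

\emph{Output}: Quantifier-free formulas for the regions of a minimal generic system, the value of $\nu$ on each, and, where it is finite, quantifier-free formulas for the graphs of the solution functions.
\begin{enumerate}
\item \textbf{Regular loci.} Compute quantifier-free formulas for $U(\phi)$ and $U(\phi_<)$. Let $P$ be the squarefree part of the product of the non-zero polynomials in them.
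\item \textbf{Pasting graph.} Compute the chambers and walls. Join the two chambers whose closures contain each wall.
\item \textbf{Regions.} Choose spanning trees and form their unions, as in Proposition \ref{prop:paste}.
\item \textbf{Solutions.} For each region $S$, decide whether some $X_\alpha$ with $\alpha\in S$ has a non-isolated point. If so, report $\nu=\infty$. Otherwise output the connected components of $\{(x,y)\mid x\in S\wedge\phi(x,y)\}$, and their number as $\nu$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:generic}
For every quantifier-free formula $\phi$ with integer coefficients, $\gamma(\phi)$ is the number of connected components of $U(\phi)$. Algorithm 1 is correct and uses $L^{O(1)}(md)^{n^{O(1)}}$ bit operations.
\end{theorem}

\begin{proof}
The set $U'=U(\phi)\cap U(\phi_<)$ is open and dense. The polynomials describing it are sign-invariant on each chamber. A chamber is open, so it meets $U'$, and therefore lies in $U'$.

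Let $\alpha\in U'$ have finitely many solutions, with local solution functions $\theta_i$, and suppose $\theta_i(\alpha)<_{\rm lex}\theta_j(\alpha)$. This pair is a solution of $\phi_<$, so it extends to a continuous solution of $\phi_<$ near $\alpha$. The extension can only be $(\theta_i,\theta_j)$. Hence the lexicographic order of the solutions is locally constant, and the $i$th solution in that order is continuous on each chamber. So the chambers are admissible and Proposition \ref{prop:paste} applies. Over a region with finite $\nu$, the graphs of the solution functions are connected, disjoint and relatively closed. They are therefore the components found in Step 4.

Each step makes singly exponentially many calls to the algorithms of Theorem \ref{thm:bpr}. These calls have $O(n)$ variables and boundedly many quantifier blocks, and they are nested to bounded depth. The stated bound is preserved by a bounded number of such compositions. Products, squarefree parts and spanning trees take time polynomial in the dense size of their data.
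\end{proof}

We add two remarks. First, Proposition \ref{prop:paste} applies when the chambers are the open cells of a CAD. This confirms that pasting yields a minimal system, provided one pastes only inside $U$ and only along a forest. Second, the algorithm assumes neither well-orientedness nor finiteness of the complex solution sets. We have not tried to optimize its exponent.

\section{Minimal full systems with at most two parameters}

The regions of a minimal full system need not be unions of cells of a decomposition chosen in advance, so there is no evident finite search. For two parameters we first bound the number of cells needed to draw a minimal system. We then search through the drawings of that size.

\subsection{Full systems as colourings}

Let $s=2$. When $\nu(\alpha)$ is finite, let $\Phi(\alpha)$ list $\nu(\alpha)$ and the coefficients of
\[
\prod_{\beta\in X_\alpha}(w_0-\beta_1w_1-\dots-\beta_kw_k),
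\]
padded with zeros to a fixed length $M$. Otherwise put $\Phi(\alpha)=(-1,0,\dots,0)$. The map $\Phi$ is semi-algebraic and can be computed from $\phi$. By continuity of roots, it is continuous on a set exactly when $\nu$ is locally constant there and the finite solution sets move continuously. So the finite solution sets form a covering space of the graph $\Gamma$ of $\Phi$, with no sheets where $\nu=\infty$. We call it the \emph{solution cover}. A connected set $S$ is admissible if and only if $\Phi|_S$ is continuous and the solution cover is trivial on the part of $\Gamma$ above $S$.

Let $\bar\Gamma$ be the closure of $\Gamma$ in the product $\Sph^2\times\Sph^M$ of the one-point compactifications, and let $\pi:\bar\Gamma\to\Sph^2$ be the projection. Put
\[
\Gamma^\partial=\bar\Gamma\setminus\Gamma,\qquad
Z=\overline{\pi(\Gamma^\partial)},\qquad
\Lambda=\pi^{-1}(Z).
\]
These sets have dimension at most one, and $\pi$ maps $\bar\Gamma\setminus\Lambda$ homeomorphically onto $\Sph^2\setminus Z$. By compactness, $\Phi|_S$ is continuous exactly when no point of $\Gamma^\partial$ above $S$ is a limit of points of $\Gamma$ above $S$.

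Compute a triangulation $T_0$ of $\bar\Gamma$ such that $\Gamma$ and $\Lambda$ are unions of open cells, $\pi$ is constant or injective on each open edge of $\Lambda$, and any two open cells of $\Lambda$ have equal or disjoint images. To obtain it, cut $Z$ into points and arcs over which $\pi$ is trivial, triangulate compatibly, and add the points with the same image as a vertex lying over an arc. We call the edges of $T_0$ in $\Lambda$ \emph{special}.

We consider finite semi-algebraic cell decompositions of $\bar\Gamma$ whose faces are attached along closed edge walks. One is \emph{matched} if it subdivides the cells of $T_0$ in $\Lambda$, and any two of its open cells in $\Lambda$ have equal or disjoint images. It need not refine $T_0$ elsewhere. In a matched decomposition, each cell $\tau\subseteq\Gamma^\partial$ not lying over $\infty$ has a unique \emph{partner} cell $\tau^*\subseteq\Gamma$ with the same image. A colouring of the cells in $\Gamma$ is \emph{valid} if:
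\begin{enumerate}
\item[(V1)] each colour class is connected, and the solution cover is trivial on it;
\item[(V2)] whenever $\tau$ has a partner $\tau^*$, no cell with the colour of $\tau^*$ has $\tau$ in its closure.
\end{enumerate}
By the two criteria above, the colour classes of a valid colouring project to a full system. Conversely, every full system arises in this way from a matched triangulation adapted to it.

\subsection{Bounding the number of cells}

The proof of the next lemma uses edge contraction, in the manner of the finiteness theorems for irreducible triangulations \cite{BE89}.

\begin{lemma}\label{lem:bound}
If $\kappa(\phi)\le r$, then there is a valid colouring, with at most $r$ colours, of a matched triangulation whose size has a bound computable from $T_0$ and $r$.
\end{lemma}

\begin{proof}
In this proof ``bounded'' means computably bounded in terms of $T_0$ and $r$. Take a validly coloured matched triangulation and subdivide it barycentrically, with matching midpoints on $\Lambda$. The result satisfies (V2) and the following.
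\begin{enumerate}
\item[(a)] Each face has at most three sides.
\item[(b)] Each cell in $\Gamma$ has a vertex of its own colour.
\item[(c)] An edge whose ends have the same colour lies in $\Gamma$ and has that colour. For each colour, these edges and the vertices of that colour form a connected graph, on which the solution cover is trivial.
\end{enumerate}
Conversely, (a)--(c) imply (V1). Connectedness follows from (b) and (c). For triviality, number the sheets over the graph in (c), and extend the numbering to each cell of that colour from a corner of that colour. By (a), two such corners are joined by a side, which belongs to the graph, so the choice of corner does not matter. A face and a side of the same colour share such a corner, so their numberings agree.

Now choose a matched decomposition, coloured with at most $r$ colours and satisfying (a)--(c) and (V2), with as few cells as possible. None of the following contractions can be available.
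\begin{enumerate}
\item Contract an edge with distinct ends of the same colour, at least one of which is outside $\Lambda$.
\item Contract an edge of $\Lambda$ whose ends are both interior to a special edge on which $\pi$ is constant.
\item Contract an edge of $\Lambda\cap\Gamma$ whose ends have the same colour and are both interior to a special edge. At the same time contract all edges with the same image.
\end{enumerate}
To see this, note that each contraction is realized by a semi-algebraic map of $\bar\Gamma$ onto itself that is injective off the contracted edges. In the first case the map is supported in a disc which meets $\Lambda$ at most in an end of the edge. In the other cases it is supported in a product neighbourhood of a subarc of each special edge concerned, and these maps can be chosen to correspond under $\pi$. In every case the map is homotopic to the identity through maps preserving $\Gamma$, so it does not change the solution cover. The image decomposition is matched and retains (a)--(c). It also retains (V2), since cells of $\Gamma^\partial$ are merged only when their partners, if any, have the same colour. It has fewer cells, which is impossible.

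By (c) and the first contraction, a vertex outside $\Lambda$ is the only vertex of its colour, so there are at most $r$ of these. By the second, a special edge on which $\pi$ is constant has at most one interior vertex. By the third, consecutive interior vertices on a special edge $e\subseteq\Gamma$ have different colours.

We claim that no four interior vertices $v_1,v_2,v_3,v_4$, in order along $e$, have colours $i,j,i,j$ with $i\ne j$. Otherwise (c) gives disjoint paths in $\Gamma$ from $v_1$ to $v_3$ and from $v_2$ to $v_4$. By the definition of $Z$, some special edge $e'\subseteq\Gamma^\partial$ has the same image as $e$, and $e'$ is a side of a triangle of $T_0$. The paths are compact subsets of $\Gamma$. So they miss a thin strip in that triangle along the subarc of $e'$ corresponding to $v_1v_4$. In the projection of the strip, join $\pi(v_1)$ to $\pi(v_3)$ and $\pi(v_2)$ to $\pi(v_4)$ by arcs that cross once. Since $\pi$ is injective on $\Gamma$, these arcs complete the projected paths to two closed plane curves with exactly one common point, at which they cross. This contradicts the Jordan curve theorem.

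A sequence on $r$ symbols with no equal neighbours and no subsequence $i,j,i,j$ has length at most $2r-1$ \cite{DS65}. This bounds the number of vertices on $e$, and on every special edge with the same image. Hence the total number of vertices is bounded. So are the number of edges in $\Lambda$ and the number of times they occur as sides of faces.

Suppose next that a face has one or two sides, none in $\Lambda$, and shares a side with another face. Delete that side and give the merged face the colour of the other face. The deleted edge is a loop or is parallel to a remaining edge, and the closure of the other face gains no cell of $\Lambda$. So (a)--(c) and (V2) persist, against minimality. Thus a face with fewer than three sides either has a side in $\Lambda$ or is the only face in its component of $\bar\Gamma\setminus\Lambda$. The number of such faces is bounded.

Let $E$ be the number of edges outside $\Lambda$. Each occurs exactly twice as a side, so the number of faces is at most $2E/3$ plus a bounded quantity. The Euler characteristic of $\bar\Gamma$ is fixed, so $E$ is bounded. A further subdivision of bounded size gives a matched triangulation with the same colour classes.
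\end{proof}

\begin{theorem}\label{thm:plane}
There is an algorithm which, given a quantifier-free formula $\phi$ with integer coefficients and at most two parameters, computes $\kappa(\phi)$ and a minimal full system.
\end{theorem}

\begin{proof}
For $s=1$, two adjacent regions that meet at a point of $U$ can be merged. So the endpoints of a minimal system lie in the finite set $\R\setminus U$, and we can try all possibilities.

For $s=2$ it suffices to decide, for $r=1,2,\dots$, whether $\kappa(\phi)\le r$, and to find a witness when it is. Let $N$ exceed both the bound of Lemma \ref{lem:bound} and the size of $T_0$. Subdivide $T_0$ to a matched triangulation $T_1$ with exactly $N$ vertices inside each special edge and in each component of $\bar\Gamma\setminus\Lambda$. The triangulation of Lemma \ref{lem:bound}, if it exists, can be subdivided to have the same numbers. An isotopy of $\bar\Gamma$ preserving the cells of $T_0$ in $\Lambda$ then carries its vertices to those of $T_1$. This preserves incidences, partners and the solution cover, hence validity.

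Cut $\bar\Gamma$ along $\Lambda$, that is, glue its closed triangles only along the edges outside $\Lambda$. The result is a compact surface. It is orientable, because its interior, less finitely many points, embeds in $\Sph^2$. By Theorem \ref{thm:flips}, $\kappa(\phi)\le r$ if and only if some decomposition reached from $T_1$ by flipping edges outside $\Lambda$ has a valid colouring with at most $r$ colours.

There may be infinitely many such decompositions, even up to isotopy. For each, number the sheets over every open cell in $\Gamma$. Its \emph{record} consists of the combinatorial attaching maps, the names of the cells in $\Lambda$, and the permutation of sheets between each cell in $\Gamma$ and each of its sides and corners in $\Gamma$. Flips preserve the number of cells, so there are finitely many possible records. A record determines which colourings are valid. Up to renumbering, it also determines the record after any flip. A finite search from the record of $T_1$ therefore finds all reachable records and decides the question. In the positive case, carrying out the flips found gives the system.
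\end{proof}

\section{Undecidability with three or more parameters}

In this section we identify $\R^2$ with $\C$. Our main construction gives formulas
\begin{equation}\label{eq:quad}
\phi(x,y)\ \equiv\ x\in D\ \wedge\ (y-h(x))^2=g(x),
\end{equation}
where $D$ is a compact rational polyhedron, and $h:D\to\R$ and $g:D\to\C\setminus\{0\}$ are piecewise linear but not necessarily continuous. Such a formula is a Boolean combination of linear and quadratic conditions in two real unknowns. Products of its equations over all the linear pieces supply two explicit equational constraints, if the input format of \cite{DEM26} is wanted.

Here $\nu=2$ on $D$ and $\nu=0$ elsewhere. A subset of $D$ is admissible exactly when $h$ and $g$ are continuous on it and $g$ has a continuous square root there. Below, ``root'' means continuous square root.

\begin{theorem}\label{thm:three}
Fix $s\ge3$. From a Diophantine equation and an integer $N\ge1$ one can compute a formula $\phi$ of the form \eqref{eq:quad}, with $s$ parameters, such that $\kappa(\phi)\le4$ if the equation has an integer solution and $\kappa(\phi)\ge N$ otherwise.
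\end{theorem}

The idea is as follows. Dividing a solid between two admissible regions produces an integer winding number on each loop in it. We take two solids that touch along punctured tori, with a jump across each torus, and force them to have one region in common. That region must keep away from itself across the jump, and this imposes one quadratic equation on the winding numbers for each torus. The algebra behind this step is that commuting elements of a free group have proportional exponent sums. B\"uchi and Senger \cite{BS88} used this kind of relation to encode multiplication in word equations; see \cite{CG24} for groups.

\subsection{Two lemmas}

\begin{lemma}\label{lem:bilinear}
From a Diophantine equation one can compute $q$, a system $\mathcal E_A$ of inhomogeneous linear equations in $a_1,a_1',\dots,a_q,a_q'$, and a system $\mathcal E_B$ of the same kind in $b_1,b_1',\dots,b_q,b_q'$, with integer coefficients and the following property. The equation has an integer solution if and only if $\mathcal E_A$, $\mathcal E_B$ and
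\begin{equation}\label{eq:det}
a_lb_l'=a_l'b_l\qquad(1\le l\le q)
\end{equation}
have a common integer solution.
\end{lemma}

\begin{proof}
With extra variables, rewrite the equation as conditions $z_i=1$, $z_i+z_j=z_t$ and $z_iz_j=z_t$. Give each variable $z_i$ the index $i$ and impose $a_i'=b_i'=1$. Then \eqref{eq:det} says $a_i=b_i$, and this common value represents $z_i$. Put the linear conditions into $\mathcal E_A$. For each condition $z_iz_j=z_t$ take a new index $l$ and impose $a_l=a_i$, $a_l'=a_t$, $b_l=1$ and $b_l'=b_j$.
\end{proof}

The next lemma is an explicit case of Schwarz's construction of a map to a join \cite{Sch66}. We identify $H^1(Y;\Z)$ with the homotopy classes of maps $Y\to\C\setminus\{0\}$. The value of a class on a loop is a winding number.

\begin{lemma}\label{lem:class}
Let $Y$ be semi-algebraic and $g:Y\to\C\setminus\{0\}$ continuous. Suppose $Y$ is partitioned into sets $Y_0,Y_1$, on each of which $g$ has a root. Then there is a class $\xi\in H^1(Y;\Z)$ such that:
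\begin{enumerate}
\item on every loop, $\xi$ has the parity of the winding number of $g$;
\item $|\xi(C)|\le1$ for each simple closed curve $C$ that meets one of $Y_0,Y_1$ in exactly one point;
\item if $Q\subseteq Y'\subseteq Y$ are compact and $Q\subseteq Y_1$, then the restriction of $\xi$ to $Y'$ is represented by a map $Y'\to\Sph^1$ equal to $-1$ on a neighbourhood of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a root $\sigma_j$ on $Y_j$. A section of a covering over any subset of a metric space extends to a neighbourhood \cite[II.3.3]{God58}. So $\sigma_j$ extends to a root on an open set $V_j\supseteq Y_j$. Take a partition of unity $\chi_0,\chi_1$ with supports in $V_0,V_1$, and put
\[
u=(\chi_0\sigma_0+i\chi_1\sigma_1)^2/g.
\]
Locally $u=(\chi_0\pm i\chi_1)^2$, so $u$ does not vanish. Let $\xi$ be its class. As $ug$ is a square, the first property holds.

The class does not depend on the partition of unity, since the choices form a convex set. Nor does it depend on the extensions, since two extensions of $\sigma_j$ agree on a neighbourhood of $Y_j$. Hence the restriction of $\xi$ to a subspace can be computed from choices made in that subspace.

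For the second property, suppose that $C\cap Y_0=\{p\}$; the other case is symmetric. Work in $C$, with $V_0$ a short arc about $p$ and $V_1=C\setminus\{p\}$. Then $u=-1$ outside $V_0$ and $u(p)=1$. On each half of $V_0\setminus\{p\}$ the sign $\sigma_1/\sigma_0$ is constant, so $u$ stays in the closed upper or lower half-plane. Each half contributes half a turn in one direction or the other.

For the third property, work in $Y'$ with $V_0$ disjoint from $Q$, and take $u/|u|$.
\end{proof}

\subsection{The construction}

We work in $\R^3$, starting from the data of Lemma \ref{lem:bilinear}. All choices below are rational and PL, and can be made effectively.

\emph{The solids.} Take disjoint surfaces $\Sigma_0,\dots,\Sigma_q$, each a torus with an open disc removed, with disjoint thickenings $\Sigma_l\times[-1,1]$. We identify $\Sigma_l$ with $\Sigma_l\times\{0\}$. The thickenings do not separate $\R^3$. So we can join $\Sigma_{l-1}\times\{1\}$ to $\Sigma_l\times\{1\}$ by a solid rod for $1\le l\le q$, and do the same at level $-1$, with all rods disjoint. Let $\bar A$ be the union of the sets $\Sigma_l\times[0,1]$ and the upper rods. Let $\bar B$ be the union of the sets $\Sigma_l\times[-1,0]$ and the lower rods. Call the circles $\partial\Sigma_l$ \emph{rims}, and put
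\[
H=\bar A\cup\bar B,\qquad A=\bar A\setminus\bar B,\qquad B=\bar B\setminus\textstyle\bigcup_l\partial\Sigma_l.
\]
Thus $H$ is the disjoint union of $A$, $B$ and the rims, and has the homotopy type of a graph.

Let $\mu_l,\lambda_l$ be standard generators of $\pi_1(\Sigma_l)$. Their classes, for $0\le l\le q$, form a basis of each of $H_1(A)=H_1(\bar A)$ and $H_1(B)=H_1(\bar B)$, and part of a basis of $H_1(H)$. Choose a continuous PL map $g_0:H\to\C\setminus\{0\}$ with winding number $1$ on $\mu_0$ and $0$ on the other $\mu_l$ and on all $\lambda_l$.

\emph{The guards.} Choose disjoint simple closed polygons in the interior of $A$, called \emph{guards}. One has class $\mu_0$. For each equation $\sum_l(c_la_l+c_l'a_l')=c$ of $\mathcal E_A$ there is one of class
\begin{equation}\label{eq:guard}
\sum_{l=1}^q(c_l\mu_l+c_l'\lambda_l)-2c\mu_0.
\end{equation}
Choose guards in the interior of $B$ in the same way from $\mathcal E_B$. Give each guard a base point.

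\emph{The coefficients.} First set
\[
(h,g)=(0,g_0)\text{ on }A,\qquad(1,g_0)\text{ on }B,\qquad(2,1)\text{ on the rims}.
\]
Then, on each guard $C$ with base point $p$, replace these values by
\[
(h,g)(x)=\bigl(h(p)+\|x-p\|_1,\ g_0(p)\bigr).
\]
So $h$ jumps between $C\setminus\{p\}$ and the surrounding solid, while $h$ and $g$ are continuous at $p$.

\emph{The leads.} Take $N$ disjoint translates of all this, and three points $t_0,t_1,t_2$ outside them, called \emph{terminals}. From each translate run polygonal arcs, called \emph{leads}:
\[
\text{from $A$ to $t_0$ and $t_1$},\qquad\text{from $B$ to $t_0$ and $t_2$},\qquad\text{from each rim to $t_0$}.
\]
The leads meet the translates only at their starting points, and meet each other only at terminals. Put $(h,g)=(0,1)$ at the terminals, and extend $h$ and $g$ continuously along each lead with $g\ne0$.

Let $D$ be the union of the translates and the leads, and let $\phi$ be given by \eqref{eq:quad}. A \emph{block} is one translate together with its leads, without the terminals.

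\subsection{Proof of Theorem \ref{thm:three}}

\begin{proposition}\label{prop:sound}
If $\kappa(\phi)<N$, then the equations of Lemma \ref{lem:bilinear} have an integer solution.
\end{proposition}

\begin{proof}
Take a full system with fewer than $N$ regions. A region that meets $D$ lies in $D$, and if it contains no terminal it lies in a single block. So there is a block in which every region that appears contains a terminal. We work in that block. Let $S_j$ be the region containing $t_j$.

\emph{Which regions appear where.} Each region in $D$ lifts to a connected subset of the graph of $(h,g)$. Because of the jumps in $h$, the part of this graph above $A$ and its leads is attached to the rest only above $t_0$ and $t_1$. Hence $A\subseteq S_0\cup S_1$. Likewise $B\subseteq S_0\cup S_2$, every rim lies in $S_0$, and every guard lies in the region of its base point. Also $S_0\ne S_1$ and $S_0\ne S_2$, since $g_0$ has no root on a loop of class $\mu_0$ avoiding the guards.

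\emph{The linear equations.} Let $C$ be a guard in $A$, with base point $p$. It lies in one of $S_0,S_1$. Since $h$ is continuous on that region, all points off $C$ that are near a given point of $C\setminus\{p\}$ lie in the other region. Modify the partition of $A$ by transferring $C\setminus\{p\}$ to that other part. The root of $g_0$ on that part extends over the transferred points, since a small ball with an arc removed is connected. After doing this for every guard, we have a partition of $A$ into two sets on which $g_0$ has roots, and each guard meets one of them in a single point.

Let $\xi\in H^1(A;\Z)$ be the class given by Lemma \ref{lem:class}, with $Y_0$ the part that comes from $S_0$. Then $\xi(\mu_0)$ is odd and has absolute value at most one. Replacing $\xi$ by $-\xi$ preserves the three properties, so we may assume $\xi(\mu_0)=1$. For $l\ge1$ the values of $\xi$ are even, say $\xi(\mu_l)=2a_l$ and $\xi(\lambda_l)=2a_l'$. The value of $\xi$ on \eqref{eq:guard} is even and has absolute value at most one, so it is zero. Hence $\mathcal E_A$ holds. In the same way we obtain $\eta\in H^1(B;\Z)$ with $\eta(\mu_l)=2b_l$ and $\eta(\lambda_l)=2b_l'$ for $l\ge1$, and $\mathcal E_B$ holds.

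\emph{The quadratic equations.} Fix $l\ge1$. The rim of $\Sigma_l$ lies in $S_0$ and has $h=2$, so it has an open neighbourhood disjoint from $S_0\cap(A\cup B)$. Remove a thin collar from $\Sigma_l$ to obtain a compact punctured torus $\Sigma'\subseteq B$ whose boundary lies in that neighbourhood. Put
\[
Q=\Sigma'\cap\overline{S_0\cap A}.
\]
We have $h=1$ on $\Sigma'$ and $h=0$ at nearby points of $A$, so $Q$ does not meet $S_0$. Thus $Q\cup\partial\Sigma'\subseteq S_2$. By Lemma \ref{lem:class}, $\eta$ is represented on $\Sigma'$ by a map $v:\Sigma'\to\Sph^1$ equal to $-1$ on an open set $O\supseteq Q\cup\partial\Sigma'$.

The compact set $Q'=(\Sigma'\setminus O)\cup\partial\Sigma'$ is disjoint from the closure of $S_0\cap A$. So $Q'\times\{\epsilon\}\subseteq S_1$ for small $\epsilon>0$, and we may assume that $\Sigma'\times\{\epsilon\}$ meets no guard. By Lemma \ref{lem:class} again, $\xi$ is represented on this parallel copy of $\Sigma'$ by a map $u:\Sigma'\to\Sph^1$ equal to $-1$ on $Q'$.

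At each point of $\Sigma'$ at least one of $u,v$ equals $-1$, and on $\partial\Sigma'$ both do. So $(u,v)$ maps $\Sigma'$ into a wedge of two circles and sends the boundary to the wedge point. The boundary represents the commutator of $\mu_l$ and $\lambda_l$. The images of these loops therefore commute in a free group, and so are powers of one element. Their vectors of exponent sums, $(2a_l,2b_l)$ and $(2a_l',2b_l')$, are thus linearly dependent. This is \eqref{eq:det}.
\end{proof}

\begin{proposition}\label{prop:complete}
If the equations of Lemma \ref{lem:bilinear} have an integer solution, then $\kappa(\phi)\le4$.
\end{proposition}

\begin{proof}
We treat all blocks alike. Define $\xi\in H^1(\bar A;\Z)$ by $\xi(\mu_0)=1$, $\xi(\lambda_0)=0$, and $\xi(\mu_l)=2a_l$, $\xi(\lambda_l)=2a_l'$ for $l\ge1$. Define $\eta\in H^1(\bar B;\Z)$ in the same way from the $b_l,b_l'$. These classes take the value $1$ on the two guards chosen with class $\mu_0$, and $0$ on the other guards.

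\emph{Maps to the circle.} By \eqref{eq:det}, and trivially for $l=0$, the restrictions of $\xi$ and $\eta$ to $\Sigma_l$ are integer multiples $j\omega$ and $j'\omega$ of one class. Represent $\omega$ by a PL map $\Sigma_l\to\Sph^1$ that is constant near the rim. Choose two disjoint closed arcs of $\Sph^1$ avoiding that constant. Compose with maps $\Sph^1\to\Sph^1$ of degrees $j$ and $j'$ which equal $-1$ outside the first and the second arc, respectively. This gives representatives $u,v$ of $\xi,\eta$ on $\Sigma_l$. At every point one of them equals $-1$, and near the rim both do.

Prescribe $u$ also on small disjoint closed neighbourhoods of the guards and of the starting points of leads in $A$. On a tube about the guard of class $\mu_0$, let it be a projection of degree one for which $u^{-1}(1)$ is a transverse disc through the base point. On the other neighbourhoods let $u=-1$. Each prescription agrees with $\xi$ up to homotopy, so $u$ extends to a PL map $\bar A\to\Sph^1$ in the class $\xi$. By general position we may assume that $u^{-1}(1)$ has dimension at most two.

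All winding numbers of $ug_0$ are even, so $ug_0$ has a root on $\bar A$. Consequently $g_0$ has a root on $u^{-1}(1)$ and on its complement. Let $W_A$ consist of $A\cap u^{-1}(1)$, the base points of the guards in $A$, and the starting point of the lead from $A$ to $t_0$. It is closed in $A$, it meets the guards only at their base points, and $g_0$ has a root on it.

\emph{Making both parts connected.} While $W_A$ is disconnected, add a polygonal arc joining two of its components. Apart from its ends, the arc is to lie in the interior of $A$ and avoid $W_A$ and the guards. Such an arc exists because the interior of $A$ without the guards is connected. The root extends over the arc, after a change of sign on one of the two components if necessary. After finitely many steps $W_A$ is connected.

Let $O_A$ be the complement in $A$ of $W_A$ and the guards. Triangulate $\bar A$ compatibly with all these sets. The interior of $A$ without the $1$-skeleton is connected and meets every component of $O_A$. So the components of $O_A$, joined whenever they lie on the two sides of an interior triangle of $W_A$, form a connected graph. For each edge of a spanning tree, transfer the barycentre of one such triangle from $W_A$ to $O_A$. Then $W_A$ stays connected and $O_A$ becomes connected. As in Proposition \ref{prop:paste}, we can choose the signs of the roots on the components so that they agree at the transferred points. So $g_0$ has a root on $O_A$.

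Extend $v$ to $\bar B$, and construct $W_B$ and $O_B$, in the same way.

\emph{The four regions.} Let $S_0$ be the union, over all blocks, of $W_A$, $W_B$, the guards, the rims and the leads to $t_0$. Let $S_1$ be the union of the sets $O_A$ and the leads to $t_1$. Let $S_2$ be the union of the sets $O_B$ and the leads to $t_2$. These are connected semi-algebraic sets which partition $D$.

The functions $h$ and $g$ are clearly continuous on $S_1$ and on $S_2$. On $S_0$ there are three kinds of point to check. At a point of $W_B\cap\Sigma_l$ we have $v=1$, hence $u=-1$, so $W_A$ does not accumulate there; the added arcs cannot, being compact subsets of $A$. At a point of a rim $u=v=-1$, so neither $W_A$ nor $W_B$ accumulates there. Neither accumulates at a point of a guard other than its base point. So $h$ and $g$ are continuous on $S_0$ too.

Each $S_j$ is a finite union of relatively closed sets on which $g$ has roots, attached to one another at single points in the pattern of a tree. (Recall that $g$ is constant on each guard and rim.) Adjusting signs gives a root on $S_j$, so $S_j$ is admissible. Finally, $D$ is a compact polyhedron with the homotopy type of a graph. By Alexander duality $\R^3\setminus D$ is connected, and it is the fourth region.
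\end{proof}

The two propositions prove Theorem \ref{thm:three} for $s=3$. For $s>3$, place $D$ in $\R^3\times\{0\}$. Its complement is still connected, and both proofs apply unchanged.

\begin{corollary}\label{cor:three}
Fix $s\ge3$. No algorithm computes $\kappa(\phi)$ for all formulas \eqref{eq:quad} with $s$ parameters. Moreover, if an algorithm returns a full system for every such formula, then the number of regions it returns is unbounded on the formulas with $\kappa(\phi)\le4$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{thm:three} with $N=5$ and Theorem \ref{thm:known}. For the second, suppose the algorithm returns fewer than $N$ regions whenever $\kappa(\phi)\le4$. Apply it to the formula of Theorem \ref{thm:three} for this $N$. It returns fewer than $N$ regions exactly when the Diophantine equation is solvable, contradicting Theorem \ref{thm:known}.
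\end{proof}

\subsection{Regions that need not be connected}

Connectedness was used above to control which regions can enter a solid. With more parameters, jumps alone give enough control to make the exact minimum uncomputable.

\begin{theorem}\label{thm:disconnected}
Consider formulas built from linear conditions in fourteen parameters and one unknown, with at most one solution for each parameter value. It is undecidable whether $\R^{14}$ can be partitioned into at most five admissible semi-algebraic sets, not necessarily connected.
\end{theorem}

\begin{proof}
Take an instance of the second problem in Theorem \ref{thm:known}. Composing with a simplicial homotopy equivalence, we may write its map as $f=(f_1,\dots,f_4):K'\to\partial\Delta$, in barycentric coordinates on the boundary of a tetrahedron $\Delta$. We may assume that $f$ is onto and $K'$ is connected. Indeed, adding a copy of $\partial\Delta$ and some connecting paths to both $K'$ and $K$ does not affect extendability. Embed $K$ in $\R^9$ with rational vertices.

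Put $e_c=\min_{c'\ne c}f_{c'}$ for $1\le c\le4$. Choose rational vectors $\rho_0,\dots,\rho_4$ on distinct rays in $\R^2$. For $w\in[0,1]^3$ let its \emph{level} $j(w)$ be the index of its last non-zero coordinate, with $j(0)=0$. Define a piecewise linear function $\theta$ on a subset of $\R^9\times\R^2\times\R^3$ as follows, where $0<\tau\le1$:
\[
\begin{array}{lll}
\text{floor:}&\theta(x,0,0)=0,&x\in K;\\
\text{ceiling:}&\theta(x,\tau\rho_0,0)=1,&x\in K;\\
\text{wing }c:&\theta(x,\tau\rho_c,0)=f_c(x),&x\in K';\\
&\theta(x,\tau\rho_c,w)=-j(w)(\tau+e_c(x)),&x\in K',\ w\ne0.
\end{array}
\]
Let $\phi$ define the graph of $\theta$. One set is needed where there is no solution. So we must show that $f$ extends to $K$ if and only if the domain of $\theta$ has a semi-algebraic $4$-colouring with $\theta$ continuous on each colour class.

Suppose that $f$ extends, and choose a PL extension $F$. Colour a floor point over $x$ by the least $c$ with $F_c(x)=0$, and a ceiling point by the least $c$ with $F_c(x)\ge1/4$. Colour level $j$ of wing $c$ by $c+j$ modulo $4$. Continuity needs checking only at a floor point over $x$, of colour $c$ say. Nearby ceiling points have other colours. If $x\in K'$ then $f_c(x)=0$, and so $e_{c'}(x)=0$ for all $c'\ne c$. Hence $\theta$ tends to $0$ along the points of colour $c$ in every wing.

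Conversely, suppose that a colouring is given. A wing point has an open neighbourhood in which no point of higher level has its colour, because of the jumps. Choosing points of levels $1,2,3$ in nested neighbourhoods shows that all three other colours accumulate, from positive levels, at each point of level $0$. Now a point of level $0$ has a neighbourhood in which its colour is absent from the positive levels. Every point of level $0$ in that neighbourhood must therefore have the same colour. As $K'$ is connected, level $0$ of wing $c$ has a single colour $a(c)$.

If $f_c(x)>0$, the floor point over $x$ cannot have colour $a(c)$. If $e_c(x)>0$, it must have colour $a(c)$, since the other three colours accumulate there with $\theta$ bounded away from $0$. As $f$ is onto, for each $c$ there is an $x$ with $e_c(x)>0$, that is, with $f_{c'}(x)>0$ for all $c'\ne c$. So the $a(c)$ are distinct, and we may rename the colours so that $a(c)=c$.

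Let $V_c$ be the open set of $x\in K$ such that ceiling points of colour $c$ do not accumulate at $(x,0,0)$. If the floor point over $x$ has colour $c$ then $x\in V_c$, so these four sets cover $K$. Their common intersection is empty. A partition of unity with $\psi_c>0$ exactly on $V_c$ therefore gives a map $\psi:K\to\partial\Delta$. For $x\in K'$ with floor colour $c$ we have $f_c(x)=0<\psi_c(x)$. Thus $f$ and $\psi$ agree nowhere on $K'$. Identifying $\partial\Delta$ with $\Sph^2$, it follows that $f$ is homotopic to the restriction of $-\psi$. Hence $f$ extends to $K$.
\end{proof}

\section{Detailed discussion of examples}

\subsection{The system of Fortuna, Gianni and Trager}

In Example \ref{ex:fgt} put $e=c+1$. As computed in \cite{DEM26}, there are two solutions off the planes $a=0$, $e=0$ and $b=e$, and they are rational functions of the parameters. On the planes $\nu$ is $1$ or $\infty$. So $U$ is the complement of the planes, and Theorem \ref{thm:generic} gives $\gamma=8$.

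Substitution shows that $\nu=\infty$ exactly on the two lines $b=e=0$ and $a=b-e=0$, whose union is connected. On the rest of the planes the only solution is zero. That set has six components: four quadrants in the plane $b=e$, and two sets each formed from a half-plane in $e=0$ and a half-plane in $a=0$. Every component of every level set of $\nu$ is admissible, so $\kappa=8+1+6=15$. The CAD of the whole parameter space reported in \cite{DEM26} has 63 cells.

\subsection{The complex square root}

In Example \ref{ex:root} we have $U=\R^2\setminus\{0\}$. With $P=x_2$ there are two chambers and two walls, the open halves of the real axis. The pasting graph is a cycle of length two. A spanning tree uses one wall and gives the usual slit plane, so $\gamma=1$. Using both walls would give an inadmissible set. A full system needs one region for the origin, where $\nu=1$, and at least two for $U$. The slit plane, the open slit and the origin show that $\kappa=3$.

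Both kinds of system need a branch cut. A generic system may discard it, whereas a full system must assign it to admissible regions. The sets $W_A$ and $W_B$ of Section 5 are branch cuts of this kind, and the undecidable question there is whether they can all be assigned to one region.

\section{Conclusion and further work}

A minimal system of generic solutions can be computed from any quantifier-free formula with integer coefficients, in singly exponential time. A minimal full system with connected semi-algebraic regions can be computed for one or two parameters. For three or more, its size can be neither computed nor approximated. The restriction to generic solutions, adopted in \cite{LR07,DEM26} for practical reasons, thus also decides whether a shortest answer can be found at all.

Several questions remain. We do not know the complexity of computing $\kappa$ for two parameters. The number fourteen in Theorem \ref{thm:disconnected} is unlikely to be the least possible. Our hard instances use inequalities and disjunctions, and we do not know whether Corollary \ref{cor:three} holds for conjunctions of equations alone. Finally, it would be useful to implement the pasting of Proposition \ref{prop:paste} on top of an existing open CAD program.

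\end{document}
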